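# Minimax Off-Policy Evaluation against Adaptive Opponents without Repeated Logging Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

When an opponent reacts to the occupancy of the deployed policy, each logged episode is generated in a response state that the log does not record. The existing end-to-end guarantee recovers these states by requiring a finite menu of logging policies, each repeated many times and each separated from the response boundaries. We remove these requirements. Our estimator pools episodes across policies and labels an episode only when it can certify the label. With high probability it makes no labeling error, and the number of separated episodes left unlabeled grows only polylogarithmically with the sample size, even if no policy appears twice. Its confidence intervals are valid without coverage or margin assumptions. We also prove matching lower bounds. In an explicit parameter range, the minimax number of episodes for accuracy $\varepsilon$ is

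$$
\widetilde\Theta\left(\frac{CH^2}{\varepsilon^2}+\frac{CH^2S}{\gamma_{\rm tar}^2}+\frac{CH^5S^2AB}{\gamma_{\log}^2\min\{\varepsilon,\gamma_{\rm tar}\}}\right).
$$

Here $C$ bounds coverage, $H$ is the horizon, $S,A,B$ count states and actions, and $\gamma_{\log},\gamma_{\rm tar}$ are the logging and target margins.

## 1 Introduction

A policy $\pi$ deployed against an adaptive opponent earns $V_{\rm cf}(\pi)=V^{\pi,\mu^\pi}$, where $\mu^\pi$ is the reaction that it provokes. Anonymous (2026), which we call the source paper, studies offline estimation of this value when the reaction is governed by a finite response state. Its main result, Theorem 4.3, gives error

$$
\widetilde O\Big(H^2\sqrt{C_{\rm cf}S^2AB/n}+H^2\sqrt{C_{\rm sr}SB/n}\Big) \tag{1}
$$

from $n$ episodes, where $C_{\rm cf}$ and $C_{\rm sr}$ are coverage coefficients. It requires (1) to be below a small multiple of $\gamma_{\rm tar}$. Up to logarithms, it also requires

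$$
n\gtrsim \frac{H^2SA}{\nu_{\min}\gamma_{\log}^2}+\frac1{\nu_{\min}}+\frac1\kappa , \tag{2}
$$

where $\nu_{\min}$ is the probability of the rarest logging policy and $\kappa$ is the smallest positive logged occupancy. One rare policy, one rare cell, or one logging policy on a response boundary voids the guarantee.

The labels protected by (2) cannot simply be ignored. Suppose that, at some state, half of the logging policies meet opponent action $0$ and half meet action $1$. If their response states $z\in\{0,1\}$ are unknown, the rules $b=z$ and $b=1-z$ fit equally well and predict opposite reactions to a target. The source paper resolves this ambiguity by estimating each logging occupancy from that policy's own episodes. It remarks that policies observed only once would need an additional regularity assumption.

We show that no such assumption is needed. All policies act in the same game, so they can be labeled from one another's episodes. Our contributions are:

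- We give a labeling procedure that makes no errors and abstains on at most $\widetilde O(H^3S^2(AB+Z)/\gamma^2)$ episodes of margin at least $\gamma$, where $Z$ is the number of response states. The logging distribution is arbitrary, and $\gamma$ is not an input.
- We prove an end-to-end theorem with no finite menu, no $\nu_{\min}$, no $\kappa$, and no uniform logging margin. Policy selection needs coverage and a margin only for the comparator.
- Under the source paper's own hypotheses, the same estimator improves (1) to $\widetilde O(H\sqrt{\max\{C_{\rm cf},C_{\rm sr}\}/n})$.
- We prove lower bounds that determine the minimax sample complexity up to logarithms, including the separate costs of the hidden target path and the hidden logging labels.

As in the source paper, the response maps are known and correctly specified. The upper bounds hold for all problem sizes. The lower bounds match them in the range stated in Theorem 5.1.

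## 2 Related Work

**Adaptive opponents and policy-dependent environments.** The model, margins, coverage coefficients, and forward construction of the response path are due to Anonymous (2026). To our knowledge, its Theorem 4.3 is the only earlier end-to-end guarantee for this model. Its finite-sample lower bounds use instances whose labels are known, so they do not quantify the cost of label recovery. Policy-regret methods face adaptive opponents but collect data online (Nguyen-Tang & Arora, 2024; Arora, 2026). In offline mean-field learning, Makkar et al. (2026) allow a fresh behavior policy in each episode, but they also observe samples of its population distribution. We may observe only one trajectory per policy.

**Evaluation in a fixed environment.** Yin & Wang (2020) show that a tabular model-based estimator attains the Cramér–Rao bound up to lower-order terms, once $n$ exceeds thresholds that involve the minimum visitation probability. A leading error of order $H\sqrt{C/n}$ is therefore familiar when the opponent does not adapt. What is new here is attaining it with hidden response states and determining the additional samples that this takes.

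**Clipping, abstention, and random codes.** Recursive clipping of occupancy estimates comes from Huang et al. (2023). We clip at empirical counts and compare the result with on-policy sampling. The requirement to be correct or abstain follows the KWIK framework (Li et al., 2008). Our deletion argument is modeled on iterative outlier removal (Dunagan & Vempala, 2004). The lower bounds combine the perturbations of Paninski (2008) with the soft-covering idea of Wyner (1975). We prove the versions that we need.

## 3 Problem and Response Structure

**Game and response model.** The game has horizon $H$, a state set $\mathcal S$ of size $S$, $A$ learner actions, $B$ opponent actions, and a known initial law $\rho$. At stage $h$ the players independently draw $a_h$ and $b_h$ given $s_h$. The reward $R_h\in[0,1]$ and the next state are then drawn from unknown kernels indexed by $(h,s_h,a_h,b_h)$.

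Let $p_h^\pi$ be the law of $s_h$ when the Markov policy $\pi$ is deployed. The opponent plays $b_h\sim g(\cdot\mid s_h,z_h^\pi)$ for an unknown kernel $g$. The label $z_h^\pi$ takes one of $Z$ values and is given by known maps $\phi_h$:

$$
z_h^\pi=\phi_h^\pi(p^\pi_{1:h}),\qquad \phi_h^\pi(q_{1:h}):=\phi_h(q_1\otimes\pi_1,\dots,q_h\otimes\pi_h).
$$

Here $(q_j\otimes\pi_j)(s,a)=q_j(s)\pi_j(a\mid s)$. Since $p_h^\pi$ depends only on earlier labels, these equations determine the path $z^\pi$. The value $V_{\rm cf}(\pi)$ is the expected total reward.

**Offline data.** We observe $n$ independent episodes. Episode $i$ records a policy $\pi^{(i)}\sim\nu$ and one trajectory of states, both players' actions, and rewards under that policy. It does not record labels. The distribution $\nu$ is arbitrary, and the target class $\Pi$ is finite. All functions of policies used below are assumed measurable.

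**Slack and margins.** For a sequence $q_{1:h}$ of state distributions, define

$$
\sigma_h^\pi(q_{1:h})=\inf\Big\{\sum_{j\le h}\|q_j'-q_j\|_1:\ \phi_h^\pi(q'_{1:h})\ne\phi_h^\pi(q_{1:h})\Big\},
$$

where the $q'_j$ range over state distributions. This slack is at most $2H$, unless $\phi_h^\pi$ is constant, in which case it is infinite. The margin of $\pi$ is $\gamma(\pi)=\min_h\sigma_h^\pi(p^\pi_{1:h})$. Its infima over logging and target policies are the source paper's $\gamma_{\log}$ and $\gamma_{\rm tar}$.

**Coverage.** A *cell* is either a response cell $(h,s,z)$ or a game cell $(h,s,a,b)$. Each stage has $X:=S(AB+Z)$ cells. Their occupancies are

$$
d^\pi(h,s,z)=p_h^\pi(s)\mathbf 1\{z=z_h^\pi\},\qquad d^\pi(h,s,a,b)=p_h^\pi(s)\pi_h(a\mid s)g(b\mid s,z_h^\pi).
$$

Put $d^{\log}=\mathbb E_{\pi_0\sim\nu}d^{\pi_0}$ and $\bar C=\max_{\pi\in\Pi,x}d^\pi(x)/d^{\log}(x)$, with $0/0=0$. Then $\bar C=\max\{C_{\rm cf},C_{\rm sr}\}$.

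Policies very near a boundary may be impossible to label, so we discount their response cells. Define

$$
d^{\log,\gamma}(x)=\begin{cases}\mathbb E_{\pi_0\sim\nu}\big[d^{\pi_0}(x)\mathbf 1\{\gamma(\pi_0)\ge\gamma\}\big],&x\text{ a response cell},\\ d^{\log}(x),&x\text{ a game cell}.\end{cases}
$$

The *coverage deficit* of a target is

$$
\Delta_\pi(C,\gamma)=\sum_x\big(d^\pi(x)-C\,d^{\log,\gamma}(x)\big)_+ .
$$

It vanishes if $C\ge\bar C$ and $\gamma\le\gamma_{\log}$. It can also vanish when $\gamma_{\log}=0$, provided the separated policies supply the required coverage.

## 4 End-to-End Offline Evaluation

**Estimators.** Fix $\delta\in(0,1)$ and set

$$
\iota=\log\frac{4HXn(n+|\Pi|)}{\delta},\qquad \eta_m=\sqrt{\frac{S+\iota}{2m}}.
$$

A *scale* is a power of two $m\in[1,n]$. For every logged or target policy $\pi$ and every scale, we propagate a sub-probability vector $u_h$, starting from $u_1=\rho$. We suppress the indices $(\pi,m)$.

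Each cell $x$ is offered a mass $o(x)$. If it has $N(x)$ samples, it admits

$$
w(x)=\min\{o(x),N(x)/m\} \tag{3}
$$

and refuses the rest. Thus no sample carries weight above $1/m$. Given the label $z$ assigned to $\pi$ at stage $h$, set

$$
\begin{aligned}
o(h,s,z)&=u_h(s),\\
o(h,s,a,b)&=w(h,s,z)\,\pi_h(a\mid s)\,\widehat g_h(b\mid s,z),\\
u_{h+1}(s')&=\textstyle\sum_{s,a,b}w(h,s,a,b)\,\widehat P_h(s'\mid s,a,b).
\end{aligned} \tag{4}
$$

Other response cells are offered nothing. The response law $\widehat g_h$, transition law $\widehat P_h$, and mean reward $\widehat r_h$ are empirical averages within a cell. Empty cells admit no mass, so their averages are irrelevant.

The mass refused before stage $h$ is $\ell_h=1-\|u_h\|_1$. It is observable and nondecreasing in $h$. Let $\widetilde p_h=u_h+\ell_h\,\mathrm{Unif}(\mathcal S)$.

**Algorithm 1: Certified labeling and evaluation**

Mark all logged and target policies active. For $h=1,\dots,H$:

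1. *Certify.* For each active $\pi$, find the smallest scale such that
$$\sigma_h^\pi(\widetilde p_{1:h})>2H(\eta_m+\ell_h), \tag{5}$$
and assign the label $\phi_h^\pi(\widetilde p_{1:h})$. If no scale qualifies, deactivate $\pi$ permanently.
2. *Count.* Fill the stage-$h$ response cells with the episodes of active policies, using their assigned labels. Fill the game cells with all episodes.
3. *Propagate.* Apply (3) and (4) to each active policy at every scale. For inactive policies, set $w=0$ and $u_{h+1}=0$.

For each target, let $\widehat V_m=\sum_{h,s,a,b}w(h,s,a,b)\widehat r_h(s,a,b)$. Return

$$
\widehat V^-(\pi)=\max_m\Big\{\widehat V_m-H\sqrt{\tfrac{\iota}{2m}}\Big\},\qquad
\widehat V^+(\pi)=\min_m\Big\{\widehat V_m+H\ell_{H+1}+H\sqrt{\tfrac{\iota}{2m}}\Big\},
$$

both clipped to $[0,H]$, and $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat V^-(\pi)$.

The algorithm takes $\widetilde O((n+|\Pi|)HS^2AB)$ arithmetic operations and $\widetilde O((n+|\Pi|)H)$ evaluations of $\phi$ and its slack. For a threshold on a linear summary, the slack is the value of a linear program.

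**Proposition 4.1 (Validity at every sample size).** *With probability at least $1-\delta$, every assigned label is correct and $\widehat V^-(\pi)\le V_{\rm cf}(\pi)\le\widehat V^+(\pi)$ for all $\pi\in\Pi$.*

Abstention could cascade. Deactivating one policy removes response samples, which can force other policies to be deactivated later. The next result bounds the entire cascade.

**Proposition 4.2 (Logging labels without repetition).** *Fix $\gamma\in(0,2H]$. With probability at least $1-\delta$, at most*

$$
K_\gamma:=2^{11}\,\frac{H^3X\,\iota\,(S+\iota)}{\gamma^2}
$$

*episodes with $\gamma(\pi^{(i)})\ge\gamma$ are ever deactivated.*

**Theorem 4.3 (End-to-end evaluation under arbitrary logging).** *Fix $\gamma\in(0,2H]$. With probability at least $1-\delta$, the conclusions of both propositions hold together with the following. For any $\pi\in\Pi$ and $C\ge1$, put*

$$
L=2\Delta_\pi(C,\gamma)+\frac{16\,CHK_\gamma}{n}.
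$$

*If*

$$
12H\sqrt{C(S+\iota)/n}+4HL<\gamma(\pi), \tag{6}
$$

*then the whole path $z^\pi$ is recovered and*

$$
\widehat V^+(\pi)-\widehat V^-(\pi)\le 6H\sqrt{C\iota/n}+HL. \tag{7}
$$

*The right side of (7) then also bounds $V_{\rm cf}(\pi)-V_{\rm cf}(\widehat\pi)$.*

**The cost of hidden labels.** The algorithm uses neither $C$ nor $\gamma$, so both may be chosen to optimize the bound. When the deficit is zero, the width is

$$
\widetilde O\left(H\sqrt{\frac Cn}+\frac{CH^5S^2(AB+Z)}{\gamma^2\,n}\right).
$$

Hidden logging labels therefore contribute only a $1/n$ term. Under the source paper's hypotheses, that term disappears.

**Corollary 4.4 (Repeated policies).** *Suppose $\nu$ has finite support and*

$$
n\ge\max\Big\{\frac{2^{10}H^2(S+\iota)}{\nu_{\min}\gamma_{\log}^2},\frac{8\iota}{\kappa}\Big\},\qquad 12H\sqrt{\frac{\bar C(S+\iota)}n}<\gamma_{\rm tar}.
$$

*With probability at least $1-\delta$, all logging and target labels are recovered, and every interval is valid with width at most $6H\sqrt{\bar C\iota/n}$.*

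Up to universal constants, these conditions follow from those of the source paper's Theorem 4.3. The conclusion removes a factor $H$ and all polynomial dependence on $S,A,B$ from (1).

A continuous logging distribution often crosses a response boundary, so that $\gamma_{\log}=0$. The theorem also covers this case.

**Corollary 4.5 (Logging mass near a boundary).** *Suppose $\bar C<\infty$, $\gamma_{\rm tar}>0$, and $\nu\{\pi_0:\gamma(\pi_0)<t\}\le c\,t^r$ for all $t>0$, where $c,r>0$. With all other parameters fixed and $n$ large, the widths are $\widetilde O(n^{-1/2}+n^{-r/(r+2)})$ with probability at least $1-\delta$.*

**Proof sketch.** The proof has three steps.

1. The cap (3) bounds the exponential moments of the estimates by those of $m$ independent on-policy trajectories. The only further error is the refused mass, which is observed.
2. After deleting at most $K_\gamma$ separated episodes, the remaining ones cover one another. By induction over stages, none of them is deactivated.
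3. The deleted episodes carry total expected response count at most $HK_\gamma$. At scale $m\asymp n/C$, this costs a covered target mass $O(HK_\gamma/m)$.

Appendix A gives the complete argument.

## 5 Matching Lower Bounds

Fix $S,A,B,Z,H,C,\gamma_{\log},\gamma_{\rm tar}$. Consider all instances with one target, $\bar C\le C$, and logging and target margins at least $\gamma_{\log}$ and $\gamma_{\rm tar}$. Let $n^\star(\varepsilon)$ be the least $n$ for which some estimator has error at most $\varepsilon$ with probability at least $3/4$ on every such instance. The estimator may know $\rho$, $\phi$, $\nu$, and the target.

**Theorem 5.1 (Minimax sample complexity).** *There are universal constants $c_0,c_1>0$ with the following property. Suppose $A,B\ge4$, $Z\ge B$, $C\ge c_0$, $H\ge c_0\log S$, $S\ge c_0\log(HSAB)$, and $0<\varepsilon,\gamma_{\log},\gamma_{\rm tar}\le H/c_0$. Then*

$$
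n^\star(\varepsilon)\ge c_1\left(\frac{CH^2}{\varepsilon^2}+\frac{CH^2S}{\gamma_{\rm tar}^2}+\frac{CH^5S^2AB}{\gamma_{\log}^2\min\{\varepsilon,\gamma_{\rm tar}\}}\right). \tag{8}
$$

*If also $Z\le AB$, Algorithm 1 attains this bound up to logarithmic factors.*

The first term is the cost of ordinary evaluation and already appears in the source paper's Theorem G.2. The second is the cost of labeling the target. The third is the cost of labeling the log. The hard instances use a stationary $g$ and $O(HSAB)$ logging policies, so they also lie in the source paper's finite-menu model.

For the third term, we give each of about $HSAB$ logging policies a private transition row. Learning the label of any one of them takes about $SH^2/\gamma_{\log}^2$ of its episodes. These policies alone reveal one response row, which the target uses with probability about $\varepsilon/H^2$ per stage. Coverage allows their total logging mass to be as small as $\varepsilon/(CH^2)$. Dividing the required episodes by this mass gives $CH^5S^2AB/(\gamma_{\log}^2\varepsilon)$.

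Appendix B gives the constructions. It also shows that the exponents in Corollary 4.5 are optimal.

## 6 Discussion

Repeated policy assignments are not needed for evaluation in the response-state model. Coverage by policies that are separated from the boundaries is enough, and certification prevents the other policies from contaminating the estimate of $g$.

Three limitations remain. The bounds differ by logarithms, and we do not claim that they match outside the range of Theorem 5.1. The slack can be hard to compute for an arbitrary map $\phi$, whereas the source paper's algorithm only evaluates $\phi$. Finally, the proof needs independent episodes and does not cover logging policies chosen from earlier outcomes.

## A Proof of the End-to-End Guarantee

We analyze a *reference run* of Algorithm 1. It performs the same tests, but gives a policy its true label whenever that policy passes. Section A.4 shows that the reference run and the actual run coincide with high probability. This adapts the source paper's device of counting with true labels.

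For an inactive policy, we regard $u_h$ as offered to its true response cells and entirely refused.

### A.1 Comparison with on-policy sampling

Condition on the logged policies. Place the stage-$h$ response cells in layer $2h-1$ and the stage-$h$ game cells in layer $2h$. Let $\mathcal F_{2h-1}$ contain all episodes up to and including $s_h$. Let $\mathcal F_{2h}$ also contain all pairs $(a_h,b_h)$.

The stage-$h$ tests use only $u_{1:h}$. Hence, for each cell $x$ in layer $t$, its set of episodes and the masses $o(x),w(x)$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the next observations of different episodes are independent. Each has the true law of its cell, because the reference run uses true labels.

Fix $\pi$ and $m$, and keep the cell samples of the reference run. Call $(o,w)$ *admissible* if it follows (4) along $z^\pi$ and, in each layer $t$, $w$ is $\mathcal F_t$-measurable with $0\le w\le\min\{o,N/m\}$. The masses in the reference run are admissible.

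**Lemma A.1 (Exponential-moment comparison).** *Fix a set of cells $\mathcal E$, a number $\tau\ge0$, and a bounded measurable function $f\ge0$. For a trajectory of $\pi$, let*

$$
F=\sum_h f(R_h)+\tau\,\mathbf 1\{\text{the trajectory visits }\mathcal E\}.
$$

*For admissible $(o,w)$, let*

$$
\widehat F=\sum_{\text{game cells }x}w(x)\bar f(x)+\tau\sum_{x\in\mathcal E}\big(o(x)-w(x)\big),
$$

*where $\bar f(x)$ is the sample mean of $f(R)$ in cell $x$. Then $\mathbb E e^{m\widehat F}\le(\mathbb E^\pi e^F)^m$.*

*Proof.* With $z^\pi$ fixed, a trajectory is a Markov chain through the layers. Start this chain at a cell $x$, compute $F$ on the resulting partial trajectory, and let $U(x)$ be the logarithm of the expectation of $e^F$. Set $U=0$ after the last layer. If $x'$ denotes the next cell, then

$$
U(x)\ge\tau\mathbf 1\{x\in\mathcal E\},\qquad e^{U(x)}\ge\mathbb E\big[e^{f(R)+U(x')}\mid x\big], \tag{9}
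$$

where the term $f(R)$ is omitted at response cells.

For an episode $i$ in a cell $x$ of layer $t$ with $w(x)>0$, define

$$
\xi_i=\begin{cases}\sum_a\pi_h(a\mid s)\,U(h,s,a,b_h^{(i)}),&x=(h,s,z_h^\pi),\\[2pt] f(R_h^{(i)})+U(h+1,s_{h+1}^{(i)},z_{h+1}^\pi),&x=(h,s,a,b).\end{cases}
$$

By (9), together with Jensen's inequality over $a$ in the first case, $\mathbb E[e^{\xi_i}\mid\mathcal F_t]\le e^{U(x)}$. The exponent $mw(x)/N(x)$ lies in $[0,1]$, so concavity gives

$$
\mathbb E\big[e^{mw(x)\xi_i/N(x)}\mid\mathcal F_t\big]\le e^{mw(x)U(x)/N(x)}. \tag{10}
$$

Let $\widehat F_{<t}$ collect the terms of $\widehat F$ from layers before $t$, and put $Y_t=\widehat F_{<t}+\sum_{x\in\text{layer }t}o(x)U(x)$. By (4),

$$
Y_{t+1}=\widehat F_{<t}+\sum_{x\in\text{layer }t}\Big[\tau\mathbf 1\{x\in\mathcal E\}\big(o(x)-w(x)\big)+\frac{w(x)}{N(x)}\sum_{i\in x}\xi_i\Big],
$$

where the last term is zero if $w(x)=0$. Each episode belongs to at most one cell of the layer. Conditional independence, (10), and the first inequality in (9) therefore give $\mathbb E[e^{mY_{t+1}}\mid\mathcal F_t]\le e^{mY_t}$.

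Finally, $Y_{2H+1}=\widehat F$, and $e^{Y_1}\le\mathbb E^\pi e^F$ by Jensen's inequality over $\rho$. ∎

We use two consequences. First, let $q$ be the probability that $\pi$ visits $\mathcal E$, and let $W$ be the mass refused in $\mathcal E$. Taking $f=0$ gives $\mathbb Ee^{\tau mW}\le(1-q+qe^\tau)^m$ for all $\tau\ge0$. Hoeffding's lemma and the choice $\tau=1$ give, respectively,

$$
\mathbb P\big(W>q+\sqrt{y/(2m)}\big)\le e^{-y},\qquad \mathbb P(W>2q+y/m)\le e^{-y}. \tag{11}
$$

If $q=0$, then $W=0$ almost surely. When $\mathcal E$ lies in a single layer, the same statements hold for the mass *offered* to $\mathcal E$. To see this, apply them to the admissible modification that refuses everything from that layer onward.

Second, take $\mathcal E=\emptyset$ and either $f(R)=\tau R$ or $f(R)=\tau(1-R)$. The game cells of stage $h$ admit total mass $1-\ell_{h+1}$. Hoeffding's lemma for a variable in $[0,H]$ shows that each of the following fails with probability at most $e^{-\iota}$:

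$$
\begin{aligned}
\widehat V_m&\le V_{\rm cf}(\pi)+H\sqrt{\iota/(2m)},\\
\textstyle\sum_h(1-\ell_{h+1})-\widehat V_m&\le H-V_{\rm cf}(\pi)+H\sqrt{\iota/(2m)}.
\end{aligned} \tag{12}
$$

### A.2 A set of episodes that covers itself

For $I\subseteq[n]$, let $\lambda_I(x)=\sum_{i\in I}d^{\pi^{(i)}}(x)$. Call $x$ *light* for $I$ if $\lambda_I(x)<8\iota$, and *heavy* otherwise.

**Lemma A.2 (Deletion).** *For every $I_0\subseteq[n]$ and $m\ge1$, there is $I\subseteq I_0$ with $|I_0\setminus I|\le16HXm\iota$ such that each $i\in I$ satisfies*

$$
8m\,d^{\pi^{(i)}}(x)\le\lambda_I(x)\ \text{ for all heavy }x,\qquad \sum_{x\text{ light}}d^{\pi^{(i)}}(x)\le\frac1m. \tag{13}
$$

*Proof.* Start from $I_0$ and delete violating indices one at a time, updating $\lambda_I$ and the light cells after each deletion.

Charge a violation of the first condition to an offending cell $x$. That deletion multiplies $\lambda_I(x)$ by less than $1-1/(8m)$. If $k\ge1$ deletions are charged to $x$, then just before the last one,

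$$
8\iota\le\lambda_I(x)\le ne^{-(k-1)/(8m)}.
$$

Hence $k\le1+8m(\log n-1)\le8m\iota$. There are at most $8HXm\iota$ deletions of this kind.

Every other deletion lowers $\sum_x\min\{\lambda_I(x),8\iota\}$ by more than $1/m$. This sum is nonnegative, never increases, and starts at no more than $8HX\iota$. So there are at most $8HXm\iota$ deletions of this kind as well. ∎

Let $m_\gamma$ be the power of two satisfying

$$
64H^2(S+\iota)/\gamma^2\le m_\gamma<128H^2(S+\iota)/\gamma^2 .
$$

Apply the lemma with $m=m_\gamma$ and $I_0=\{i:\gamma(\pi^{(i)})\ge\gamma\}$. If $m_\gamma>n$, take $I=\emptyset$ instead. In both cases $|I_0\setminus I|\le K_\gamma$. The set $I$ and its light cells depend on the logged policies but not on the trajectories. They are used only in the analysis.

### A.3 The concentration event

For every logged or target policy and every scale, we require (12) and the following.

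- **(a)** $u_h(G)\le p_h^\pi(G)+\eta_m$ for all $h\le H$ and $G\subseteq\mathcal S$.
- **(b)** $o(x)\le2d^\pi(x)+\iota/m$ for all $x$, and $o(x)=0$ when $d^\pi(x)=0$.
- **(c)** The mass refused in light cells is at most $2\sum_{x\text{ light}}d^\pi(x)+\iota/m$.

Apply (11), using $y=S+\iota$ and a union over the $2^S$ sets for (a). For one policy and scale, the failure probability is at most $(H+HX+3)e^{-\iota}\le3HXe^{-\iota}$.

Let $N_I(x)$ count the episodes in $I$ that visit $x$ under their true labels. We also require:

- **(d)** $N_I(x)\ge\lambda_I(x)/2-\iota$ for all cells.
- **(e)** $\lambda_{I_0}(x)\ge nd^{\log,\gamma}(x)/2-\iota$ for response cells, and $N(x)\ge nd^{\log}(x)/2-\iota$ for game cells.

A sum $W$ of independent $[0,1]$ variables satisfies $\mathbb Ee^{-W}\le e^{-\mathbb EW/2}$. Hence $\mathbb P(W<\mathbb EW/2-\iota)\le e^{-\iota}$. We use this conditionally on the policies for (d), and unconditionally for (e).

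There are at most $n$ scales, so the total failure probability is at most

$$
\big(3HXn(n+|\Pi|)+2HX\big)e^{-\iota}\le\delta.
$$

Sections A.4–A.6 are deterministic on this event.

### A.4 Validity of labels and intervals

*Proof of Proposition 4.1.* By (a),

$$
\|\widetilde p_j-p_j^\pi\|_1=2\max_G\{\widetilde p_j(G)-p_j^\pi(G)\}\le2(\eta_m+\ell_j).
$$

Since $\ell_j$ is nondecreasing,

$$
\sum_{j\le h}\|\widetilde p_j-p_j^\pi\|_1\le2H(\eta_m+\ell_h). \tag{14}
$$

If (5) holds, the true prefix is closer to $\widetilde p_{1:h}$ than any prefix with a different label. Thus $\phi_h^\pi(\widetilde p_{1:h})=z_h^\pi$. By induction over stages, the actual run equals the reference run.

The intervals are valid by (12) and $\sum_h(1-\ell_{h+1})\ge H-H\ell_{H+1}$. ∎

We also need a sufficient condition for passing. An active policy passes the stage-$h$ test if some scale satisfies

$$
4H(\eta_m+\ell_h)<\gamma(\pi). \tag{15}
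$$

Indeed, (14) then shows that $\widetilde p_{1:h}$ has the true label. By the triangle inequality, its slack is at least $\gamma(\pi)-2H(\eta_m+\ell_h)$, which gives (5).

### A.5 Recovery of the logging labels

*Proof of Proposition 4.2.* We show that no episode in $I$ is deactivated. Assume $I\ne\emptyset$, so that $m=m_\gamma$ is a scale. Suppose every episode in $I$ has passed all tests before stage $h$. Then $N(x)\ge N_I(x)$ for every cell of an earlier stage.

Fix $i\in I$. At a heavy cell of an earlier stage, (b), (13), and (d) give

$$
m\,o(x)\le2m\,d^{\pi^{(i)}}(x)+\iota\le\frac{\lambda_I(x)}4+\iota\le\frac{\lambda_I(x)}2-\iota\le N(x).
$$

No mass is refused there. By (c) and (13), the light cells refuse at most $(2+\iota)/m$. Since $\iota\ge2$, we get $\ell_h\le2\iota/m$.

The choice of $m_\gamma$ and the bound $\gamma\le2H$ now give

$$
\eta_m\le\frac{\gamma}{11H},\qquad \ell_h\le\frac{\gamma^2}{32H^2}\le\frac\gamma{16H}.
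$$

So (15) holds, which completes the induction. ∎

### A.6 Target recovery and interval width

*Proof of Theorem 4.3.* If $n<8C$, the left side of (6) exceeds $2H$. Then $\gamma(\pi)=\infty$ and every test passes. The right side of (7) exceeds $H$, so (7) holds too.

Otherwise, choose the scale with $n/(16C)<m\le n/(8C)$. All episodes in $I$ remain active. For a response cell, (d) and (e) therefore give

$$
N(x)\ge\frac{\lambda_{I_0}(x)-\lambda_{I_0\setminus I}(x)}2-\iota\ge\frac n4d^{\log,\gamma}(x)-\frac{3\iota}2-\frac12\lambda_{I_0\setminus I}(x).
$$

For a game cell, (e) gives the final bound without its last term. Combine these bounds with (b) and $n/4\ge2mC$. While $\pi$ is active,

$$
m\big(o(x)-w(x)\big)\le2m\big(d^\pi(x)-Cd^{\log,\gamma}(x)\big)_++\frac{5\iota}2+\frac12\lambda_{I_0\setminus I}(x)\,\mathbf 1\{x\text{ is a response cell}\}.
$$

The response-cell occupancies of any policy sum to $H$, and $5X\iota\le K_\gamma$. Summing over cells shows that, if $\pi$ has passed all tests before stage $h\le H+1$, then

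$$
\ell_h\le2\Delta_\pi(C,\gamma)+\frac{5HX\iota+HK_\gamma}{2m}\le L .
$$

Also, $\eta_m\le\sqrt{8C(S+\iota)/n}$. Thus (6) implies (15) at each stage in turn, and the whole path is recovered. The width is at most $2H\sqrt{\iota/(2m)}+HL$, which proves (7).

For selection,

$$
V_{\rm cf}(\pi)-V_{\rm cf}(\widehat\pi)\le\widehat V^+(\pi)-\widehat V^-(\widehat\pi)\le\widehat V^+(\pi)-\widehat V^-(\pi).\qquad∎
$$

### A.7 Proofs of the corollaries

*Proof of Corollary 4.4.* Keep (12), (a), and (b). Replace (c)–(e) by the requirement that $N_{[n]}(x)\ge nd^{\log}(x)/2-\iota$ for all $x$. The failure probability is still at most $\delta$, and Section A.4 still applies.

Consider an active policy with $d^\pi\le C'd^{\log}$, a scale $m\le n/(8C')$, and a stage at which all logged policies are active. Cells with $d^{\log}(x)=0$ are offered nothing. Every other cell has $nd^{\log}(x)\ge8\iota$, so

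$$
m\,o(x)\le nd^{\log}(x)/4+\iota\le nd^{\log}(x)/2-\iota\le N(x).
$$

Hence no mass is refused at that stage.

For logged policies, use $C'=1/\nu_{\min}$ and $m=m_{\gamma_{\log}}\le n\nu_{\min}/8$. Induction with (15) shows that all of them stay active. If $\gamma_{\log}=\infty$, this is automatic.

For targets, use $C'=\bar C$ and repeat the argument of Section A.6 with $L=0$. ∎

*Proof of Corollary 4.5.* Since $d^\pi\le\bar Cd^{\log}$,

$$
\Delta_\pi(\bar C,\gamma)\le\bar C\sum_x\big(d^{\log}(x)-d^{\log,\gamma}(x)\big)\le\bar CHc\,\gamma^r.
$$

Take $\gamma=n^{-1/(r+2)}$ in Theorem 4.3. Then $L=\widetilde O(n^{-r/(r+2)})$, and (6) holds for large $n$. ∎

## B Proof of the Lower Bounds

Each construction gives two priors on instances, indexed by $\theta\in\{0,1\}$. They share $\rho$, $\phi$, $\nu$, and the target. The target value depends only on $\theta$, and the two values differ by more than $2\varepsilon$. An estimator with success probability $3/4$ would force the two data laws to have total variation at least $1/2$. It is therefore enough to bound their total variation by $1/4$.

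### B.1 Separated families that are hard to distinguish

**Lemma B.1.** *Let $k\ge64$, $0<\beta\le1$, and $t=\lfloor k/(64\beta^2)\rfloor$. There are finite lists $\mathcal Q_0,\mathcal Q_1$ of distributions on $2k$ points with these properties.*

1. *$\|q-q'\|_1\ge\beta/2$ for all $q\in\mathcal Q_0$ and $q'\in\mathcal Q_1$.*
2. *Draw $q$ uniformly from $\mathcal Q_j$, then draw $t'\le t$ independent samples from $q$. The sample laws for $j=0$ and $j=1$ have total variation at most $e^{-k/128}$.*

*Proof.* For $v\in\{\pm1\}^k$, let $q_v(j,\pm)=(1\pm\beta v_j)/(2k)$. Fill each list using $J=\lceil e^{k/32}\rceil$ independent uniform sign vectors.

We have $\|q_v-q_{v'}\|_1=2\beta\,\mathrm{Ham}(v,v')/k$. By Hoeffding's inequality, a given pair has Hamming distance below $k/4$ with probability at most $e^{-k/8}$. So property 1 fails with probability at most $J^2e^{-k/8}\le4e^{-k/16}<1/2$.

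Let $\Lambda_v$ be the density of $q_v^{\otimes t}$ relative to the uniform law. In $L^2$ of that law, $\|\Lambda_v\|_2^2=(1+\beta^2)^t\le e^{k/64}$. The two list averages $\bar\Lambda_0,\bar\Lambda_1$ are independent and have the same mean, so

$$
\mathbb E\|\bar\Lambda_0-\bar\Lambda_1\|_2^2\le\frac2Je^{k/64}\le2e^{-k/64}.
$$

With probability at least $1/2$, the squared norm is at most $4e^{-k/64}$. Total variation is at most half the norm, which gives property 2 for $t'=t$. Discarding samples gives it for $t'<t$. Some choice of lists therefore has both properties. ∎

We use the lemma in two ways.

*Several hidden laws.* Fix bits $c_1,\dots,c_D$. Draw $q_x$ uniformly from $\mathcal Q_{c_x\oplus\theta}$, independently over $x$, and sample it $n_x$ times. Suppose the vector $(n_x)$ is independent of these laws, its distribution does not depend on $\theta$, and each $n_x$ is binomial with mean at most $t/4$. Then $\mathbb P(n_x>t)\le e^{(e-1)t/4-t}\le e^{-t/2}$. Condition on the counts and add total variations over $x$. Since $t\ge k/128$,

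$$
\mathrm{TV}\le D\big(e^{-t/2}+e^{-k/128}\big)\le2De^{-k/256}. \tag{16}
$$

*The decoder.* Given $T$ state marginals, the decoder returns the index of the list nearest in $\ell_1$ to their average, with ties resolved as $0$. If all $T$ marginals equal some $q\in\mathcal Q_j$, it returns $j$. Its slack there is at least $T\beta/4$, because a smaller total perturbation moves the average by less than $\beta/4$.

### B.2 Common conventions

Let $T=\lfloor H/6\rfloor$, and let $k$ be the largest power of two with $4k+4\le S$. For large $c_0$, we have $k\ge\max\{64,S/16\}$ and $T-1\ge\log_2(2k)$. Moreover, (16) is at most $1/4$ whenever $D\le HSAB$.

Actions and labels are numbered from $0$. Unless stated otherwise, a policy plays action $0$, its label is $0$, the reward is $0$, and the state does not change. Surplus states and labels are unused.

At stage 1, each policy mixes actions $0$ and $1$ with its own distinct, state-independent probability in $[1/3,2/3]$. This action has no effect. The probability can be read from $q_1\otimes\pi_1$ for every $q_1$. We may therefore prescribe $\phi_h^\pi$ separately for each policy in a construction. A label prescribed to be constant has infinite slack.

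### B.3 Evaluation and the target label

Use an initial state and $2k$ *display* states. At stage 2, action $1$ moves to a display state drawn from an unknown law $q$. The opponent plays $b=z$.

The target and two logging policies, called copies $0$ and $1$, play action $1$ at stage 2. Each copy has logging mass $1/C$. A third logging policy stays in the initial state and has the remaining mass. The number of draws from $q$ is binomial with mean $2n/C$, and only these draws carry information about $q$.

*First term.* Keep all labels at $0$. Let $q$ be supported on two display states, the first of which pays reward $1$ per stage. Give that state probability $1/2\pm y$ according to $\theta$, where $y=2\varepsilon/(H-2)$. The values differ by $4\varepsilon$, all margins are infinite, and $\bar C\le C$. The Kullback–Leibler divergence between the data laws is $O(ny^2/C)$. Pinsker's inequality gives $n^\star\gtrsim CH^2/\varepsilon^2$.

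*Second term.* Take $\beta=4\gamma_{\rm tar}/T$ and draw $q$ uniformly from $\mathcal Q_\theta$. After stage $T+2$, copy $j$ has the constant label $j$. At those stages, the target's label is the decoder applied to stages $3,\dots,T+2$. The reward is $\mathbf 1\{b=1\}$.

The target's final label is $\theta$, its margin is at least $\gamma_{\rm tar}$, and its value is $\theta(H-T-2)$. All logging margins are infinite. The coverage ratio is at most $2$ at stage 1, and copy $\theta$ gives ratio at most $C$ afterwards. By (16) with $D=1$, estimation fails when $2n/C\le t/4$. Hence

$$
n^\star\ge Ct/8\gtrsim CH^2S/\gamma_{\rm tar}^2 .
$$

### B.4 The logging labels

Take $\beta=4\gamma_{\log}/T$ and a parameter $0<\alpha\le1/T$. Divide the first $5T$ stages into phases 1–5, each of length $T$. The remaining stages form phase 6.

**States and transitions.** There are $2k$ *address* states, identified with bit strings of length $\log_2(2k)$, and $2k$ display states. There are also four special states: $\mathsf{wait}$, $\star$, $\mathsf e_0$, and $\mathsf e_1$. The initial state is the zero address.

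- At stages $2,\dots,T$, action $a\in\{0,1\}$ appends the bit $a$ to the address and drops the oldest bit.
- At a stage $h$ of phase 2, actions $(a,b)$ with $a\ne0$ move address $s$ to a display state drawn from $q_x$, where $x=(h,s,a,b)$.
- At stage $3T$, actions $0,1,2,3$ move every state to $\mathsf{wait},\star,\mathsf e_0,\mathsf e_1$, respectively.
- In phase 4, action $0$ moves $\mathsf{wait}$ to $\star$ with probability $\alpha$, and moves $\star$ to $\mathsf e_{b\bmod2}$ with certainty.

There are $D=2kT(A-1)B\asymp HSAB$ rows $q_x$. Fix bits $c_x$, exactly half of which equal $1$. Under hypothesis $\theta$, draw the rows independently, with $q_x$ uniform on $\mathcal Q_{c_x\oplus\theta}$.

**Opponent.** At address and display states, $b=z$. At special states, $b=z\bmod2$, with one exception:

$$
b=z\oplus\theta\quad\text{at }\star\text{ when }z\in\{0,1\}. \tag{17}
$$

This kernel is stationary.

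**Target.** The target plays action $0$ after stage 1 and has label $0$ in phases 1–5. Its phase-6 label, specified below, lies in $\{0,1\}$. Its mass at $\star$ never exceeds $\alpha$. Throughout phase 5, it has no mass at $\mathsf e_{1-\theta}$, and its mass at $\mathsf e_\theta$ is

$$
\zeta=1-(1-\alpha)^{T-1}\ge\alpha T/4 .
$$

**Logging policies.** Put $\omega=2\alpha/C\le1/2$. There are three kinds of logging policy.

- Each row $x=(h,s,a,b)$ has a *probe* of mass $\omega/D$. The probe writes address $s$ in phase 1, has label $b$ in phase 2, and plays $a$ at stage $h$. It plays action $1$ from stage $3T$ onward, so it moves to $\star$ and stays there. Its label in phases 4–6 is the decoder applied to phase 3.
- Two *shadows*, indexed by $j\in\{0,1\}$, act like the target after stage 1. Shadow $j$ has label $2+j$ in phases 4–6.
- Six *sitters* are indexed by $s\in\{\mathsf{wait},\mathsf e_0,\mathsf e_1\}$ and $z\in\{0,1\}$. Each moves to $s$ at stage $3T$ and has label $z$ afterwards. Those at $\mathsf{wait}$ then play action $1$, so they stay there.

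Each shadow and each sitter has mass $(1-\omega)/8\ge1/16$.

**Margins.** Probe $x$ has state marginal $q_x$ throughout phase 3. Its later label is therefore $c_x\oplus\theta$, with slack at least $T\beta/4=\gamma_{\log}$. All other logging labels are prescribed constants.

**Coverage.** In phases 1–3, the two shadows cover the target with ratio at most $16$. In phases 4–6, the target uses only $z,b\in\{0,1\}$, and its cells fall into three groups.

- Sitters cover $(\mathsf{wait},z)$, $(\mathsf e_j,z)$, and $(\mathsf e_j,0,b)$ with ratio at most $16$.
- Shadow $b$ has the same mass as the target at $\mathsf{wait}$ and at $\star$. It covers $(\mathsf{wait},0,b)$ and $(\star,0,b)$ with ratio at most $16$.
- Half of the probes occupy $(\star,z)$, so the ratio there is at most $\alpha/(\omega/2)=C$.

Thus $\bar C\le C$ on every instance.

**Information.** Among the logging policies, only probes use the rows (17). At $\star$, probe $x$ observes the opponent action $(c_x\oplus\theta)\oplus\theta=c_x$, which does not depend on $\theta$. The rewards below are fixed functions of the stage, state, and actions. The data therefore depend on $\theta$ only through the single draw from $q_x$ in each episode of probe $x$.

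By (16), the total variation is at most $1/4$ whenever

$$
n\le\frac{Dt}{4\omega}=\frac{CDt}{8\alpha}\asymp\frac{CH^3S^2AB}{\gamma_{\log}^2\,\alpha}. \tag{18}
$$

**First choice of reward.** Keep the target's label at $0$, so that its margin is infinite. Pay reward $1$ at $\mathsf e_1$ during phase 5. The values differ by $T\zeta\ge\alpha T^2/4$. Taking $\alpha=12\varepsilon/T^2$ makes this gap at least $3\varepsilon$. Then (18) gives

$$
n^\star\gtrsim\frac{CH^5S^2AB}{\gamma_{\log}^2\,\varepsilon}.
$$

**Second choice of reward.** Give the target the phase-6 label

$$
\mathbf 1\Big\{\sum_{h\in\text{phase }5}\big(p_h(\mathsf e_1)-p_h(\mathsf e_0)\big)>0\Big\}.
$$

The sum equals $(2\theta-1)T\zeta$ and is 1-Lipschitz in the prefix distance. So the label is $\theta$, with slack at least $\alpha T^2/4$. Taking $\alpha=4\gamma_{\rm tar}/T^2$ meets the target-margin requirement.

Pay reward $\mathbf 1\{b=1\}$ during phase 6. The value is $0$ when $\theta=0$. When $\theta=1$, it is at least $T(1-\alpha)\ge T/2>2\varepsilon$. Then (18) gives

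$$
n^\star\gtrsim\frac{CH^5S^2AB}{\gamma_{\log}^2\,\gamma_{\rm tar}}.
$$

### B.5 Completion of the proof

*Proof of Theorem 5.1.* For large $c_0$, every choice above satisfies $\beta\le1$, $\alpha\le1/T$, and $y\le1/4$. The maximum of the four lower bounds is at least their average, which proves (8).

For the upper bound, apply Theorem 4.3 with $\gamma=\gamma_{\log}$ and $\delta=1/4$. The deficit is zero. If $Z\le AB$, then $X\le2SAB$, so

$$
HL=\widetilde O\Big(\frac{CH^5S^2AB}{\gamma_{\log}^2\,n}\Big).
$$

Once $n$ exceeds the right side of (8) by a sufficient polylogarithmic factor, condition (6) holds and the width in (7) is at most $\varepsilon$. ∎

**Optimality of Corollary 4.5.** Fix dimensions and a coverage level in the range of Theorem 5.1. Use Section B.4 with the first reward, $\gamma_{\log}=\gamma$, and $\alpha$ chosen so that $\omega=c\gamma^r$. Only probes have finite margins. Those margins are at least $\gamma$, and the probes have total mass $c\gamma^r$, so the corollary's condition on $\nu$ holds.

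The threshold in (18) is of order $\gamma^{-(r+2)}$. We may therefore take $\gamma$ to be a small constant times $n^{-1/(r+2)}$, and $\alpha\le1/T$ holds for large $n$. The two indistinguishable values then differ by order $n^{-r/(r+2)}$. The first construction in Section B.3 supplies the $n^{-1/2}$ term. ∎
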